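# OPTIMIZING MECHANISM PARAMETERS OVER THE FULL POLICY SPACE OF A MARKOV GAME IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A designer who faces boundedly rational players must predict how their equilibrium responds to the mechanism. In a Markov game, the quantal response equilibrium (QRE) over complete policies randomizes over a set that can be doubly exponential in the horizon. Existing methods therefore expand the game tree or substitute a restricted policy set. We show that neither step is necessary for explicitly given two-player games with bounded hidden information, a class that includes all Markov games with observed states and actions. For zero-sum and nearly zero-sum games, we compute the full-space QRE, the designer's objective and its gradient to accuracy $\varepsilon$ in time polynomial in the model size, the rationality level $\lambda$ and $\log(1/\varepsilon)$. For general-sum games with a fixed number of actions and parameters, we find a globally $\varepsilon$-optimal mechanism, with equilibrium gap at most $\varepsilon$, in time polynomial in the model size, $\log\lambda$ and $1/\varepsilon$. We also prove that evaluating the exact equilibrium is #P-hard when $\lambda$ is written in binary. Finally, restricting the players to Markov policies makes evaluation NP-hard, even with one active player and three steps. The full policy space is thus tractable where its most natural restriction is not.

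## 1 INTRODUCTION

Choosing dealing probabilities in a card game or tax rates in an economy is a bilevel problem: the designer sets parameters, and the players settle into an equilibrium. Anonymous (2027) studies this problem for two-player Markov games, with the logit QRE over *complete policies* as the equilibrium. That work regards the full-space QRE as computationally infeasible and differentiates the QRE of a small policy pool instead. Its error bound, $C_{\rm loc}e^{-\lambda\Delta}$, assumes a contracting response map and a payoff gap $\Delta$ for every omitted policy. The constant in its proof grows with the number of omitted policies. Over all history-dependent policies, the bound can therefore require $\lambda$ to be exponential in the horizon.

This leaves the underlying question open: can the full-space problem itself be solved efficiently? Ordinary backward induction does not apply. The effective rationality of a player at a history is $\lambda$ times the probability that chance and the opponent lead there. Equilibrium behavior thus differs among the exponentially many histories that end in one state, and it depends on earlier play as well as later play.

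We answer the question affirmatively with three components. **A recursion over reach probabilities:** The full-space QRE decomposes exactly once the state is augmented by a few unnormalized reach probabilities. **Analytic continuation values:** In nearly zero-sum games, the values of this recursion are holomorphic on a neighborhood whose radius depends on neither the horizon nor the number of policies. Tables of polynomial size therefore represent them to exponential precision. **Trimming of continuation profiles:** In general-sum games, polynomially many continuations per augmented state suffice to match the cost and the equilibrium gap of every strategy profile.

On the **algorithmic side**, this gives the true full-space gradient without a gap or contraction assumption (Theorem 1), and global optimization without a uniqueness assumption (Theorem 2). Both results cover changes to transitions and to rewards. On the **complexity side**, Theorem 3 shows that the exact problem becomes hard if the policies are Markov, if $\lambda$ is given in binary, or if the hidden information is unbounded.

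## 2 RELATED WORK

**Mechanism Parameter Optimization under QRE** The QRE is due to McKelvey & Palfrey (1995). Ling et al. (2018) differentiate a normal-form QRE through the sequence form, and Sokota et al. (2023a) compute it with a linearly convergent method. The product structure of logit distributions over the policies of a tree also underlies Farina et al. (2022) and Bai et al. (2022). These algorithms traverse the game tree, whose size is exponential in the horizon of a Markov game. Wang et al. (2023) regularize each action separately, which defines a different equilibrium. Anonymous (2027) uses pools built by Policy Space Response Oracles (Lanctot et al., 2017). To our knowledge, no earlier algorithm computes the full-space QRE or its gradient in time polynomial in the description of a Markov game, even under full observation. Anagnostides et al. (2026) recently gave an approximation scheme for another solution concept over complete policies, the normal-form correlated equilibrium.

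**Recursive Methods for Dynamic Games** Using beliefs or reach probabilities as state variables is an established idea (Nayyar et al., 2013; Brown et al., 2020). Sokota et al. (2023b) prove its soundness, and the continuity of values, for per-step regularization in zero-sum games. Our Proposition 1 combines this idea with the product structure above. Polynomial interpolation of values is classical (Judd, 1998); the new ingredients are the uniform analyticity and conditioning bounds that give it a polynomial running time.

Theorem 2 draws on recursions over payoff sets (Abreu et al., 1990; MacDermed & Isbell, 2009) and on rounded dynamic programs (Ibarra & Kim, 1975). For general-sum games with private information, the recursions of Nayyar et al. (2014) and Liu & Zhang (2023) assume that common beliefs do not depend on strategies, which fails in poker. We make no such assumption. Unlike Liu & Zhang, however, we bound the number of hidden states.

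## 3 PROBLEM SETTING

**Parameterized Partially Observable Markov Game** Public information is described by a layered directed multigraph of depth $H$, with $S$ vertices and edges in total. A vertex $s$ is a *public state*. An edge $m$ from $s$ to $s_m$ is a public observation. Each $s$ carries a set $Z(s)$ of at most $k$ states, and the root carries one. We call $k$ the *width*.

Each player $i\in\{1,2\}$ partitions $Z(s)$ into *private states*, and $z_i$ denotes the cell containing $z$. Let $I(s)$ be the disjoint union of the two partitions. Each nonterminal private state has between $1$ and $A$ actions.

Under joint action $\boldsymbol a$ in state $z$, player $i$ earns $R_{i,\theta}(z,\boldsymbol a)$ and the designer pays $f_\theta(z,\boldsymbol a)$. With probability $P_\theta(m,z'\mid z,\boldsymbol a)$, the game follows edge $m$ to $z'\in Z(s_m)$, and player $i$ observes $(m,z_i')$.

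Recall is perfect in the following sense. Each pair $(m,\alpha')$ with $\alpha'\in I(s_m)$ has a fixed *parent* $(\alpha,a)$, consisting of a private state and an action of the same player. A transition is possible only if $(z_i,a_i)$ is the parent of $(m,z_i')$ for both $i$. We write $\mathrm{ch}(\alpha,a)$ for the set of pairs with parent $(\alpha,a)$.

A Markov game with observed states and actions has width $1$. Kuhn Poker and Leduc Poker have widths $6$ and $30$, and extra betting rounds do not increase them. A game with $n$ hidden states and $O$ observations per player, whose actions and observations become public after $\tau$ steps, has width at most $n(AO)^{2\tau}$.

Let $\|g\|_\Sigma$ be the sum over layers of the maximum of $|g|$ on each layer. We normalize $\|R_{1,\theta}\|_\Sigma,\|R_{2,\theta}\|_\Sigma,\|f_\theta\|_\Sigma\le1$, absorbing any discount factor into the payoffs. The parameter lies in $\Theta=[0,1]^d$. The functions $P_\theta,R_{i,\theta},f_\theta$ are twice continuously differentiable, with first and second partial derivatives bounded by $B$. Put $N=\max\{2,S,A,H,k,d,B\}$. We assume these functions can be evaluated to $b$ bits in time $\mathrm{poly}(N,b)$.

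**Quantal Response Equilibrium** Let $\Pi_i$ contain all deterministic maps from player $i$'s observation histories to actions. Let $J_i(\boldsymbol\sigma;\theta)$ be the expected return under $\boldsymbol\sigma\in\Delta(\Pi_1)\times\Delta(\Pi_2)$. Write $\mathrm{KL}(\cdot)$ for relative entropy with respect to the uniform distribution. Player $i$ solves

$$\max_{\sigma_i\in\Delta(\Pi_i)}\ J_i(\sigma_i,\sigma_{-i};\theta)-\lambda^{-1}\mathrm{KL}(\sigma_i).\tag{1}$$

We take $\lambda\ge1$, since smaller values amount to rescaling the rewards. The optimum of (1) is $u_i=\lambda^{-1}\log\mathbb E_\pi e^{\lambda J_i(\pi,\sigma_{-i};\theta)}$, with $\pi$ uniform on $\Pi_i$. The total suboptimality of the players is

$$\mathrm{Gap}(\boldsymbol\sigma,\theta)=\sum_{i=1}^2\left(u_i-J_i(\boldsymbol\sigma;\theta)+\lambda^{-1}\mathrm{KL}(\sigma_i)\right).$$

A QRE is a profile with zero gap. For $\lambda=\infty$, we read $u_i$ as a maximum and obtain Nash equilibria.

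**Mechanism Parameter Optimization** Let $F(\boldsymbol\sigma,\theta)$ be the designer's expected total cost. The full-space problem is

$$\min_{\boldsymbol\sigma,\ \theta\in\Theta}F(\boldsymbol\sigma,\theta)\quad\text{s.t.}\quad\mathrm{Gap}(\boldsymbol\sigma,\theta)=0.\tag{2}$$

Throughout, $0<\varepsilon\le1/4$.

## 4 MECHANISM PARAMETER OPTIMIZATION OVER THE FULL POLICY SPACE

### 4.1 A RECURSION FOR THE FULL-SPACE QRE

Fix $\theta$. A *continuation policy* $\pi\in\Pi_\alpha$ at a private state $\alpha$ consists of a first action $a(\pi)$ and a policy $\pi^{m,\alpha'}\in\Pi_{\alpha'}$ for each $(m,\alpha')\in\bigcup_a\mathrm{ch}(\alpha,a)$. At terminal states, $\Pi_\alpha$ is a singleton. At the root we recover $\Pi_i$. Specifying actions at impossible histories is harmless, because it duplicates all policies equally often.

Let $U_i^z$ be player $i$'s expected remaining return from $z$, and let $C^z$ be the expected remaining cost. All payoffs extend bilinearly to mixtures. In a player's payoff, we list that player's argument first.

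A *weight* at $s$ is a pair $w=(c,\rho)\in[0,1]^{Z(s)}\times[0,1]^{I(s)}$ such that $\sum_{z\in\alpha\cap\beta}c_z\le1$ whenever $\alpha$ and $\beta$ belong to different players. Let $W(s)$ be the set of weights. The entry $c_z$ records chance's contribution to reaching $z$, and $\rho_\alpha$ records the owner's contribution to reaching $\alpha$. For a profile $\boldsymbol\sigma=(\sigma_\alpha)_{\alpha\in I(s)}$ and a private state $\alpha$ of player $i$, define

$$T_\alpha(\boldsymbol\sigma,w)(\pi)=\lambda\sum_{z\in\alpha}c_z\,\rho_{z_{-i}}\,U_i^z(\pi,\sigma_{z_{-i}}).\tag{3}$$

We call $\boldsymbol\sigma$ a *QRE at $(s,w)$* if $\sigma_\alpha=\mathrm{softmax}\,T_\alpha(\boldsymbol\sigma,w)$ for every $\alpha$. Its *values* are

$$v_\alpha=\log\mathbb E_\pi e^{T_\alpha(\boldsymbol\sigma,w)(\pi)},\qquad\varphi=\sum_zc_z\rho_{z_1}\rho_{z_2}C^z(\sigma_{z_1},\sigma_{z_2}).$$

At the root, with all weights equal to one, this is the full-space QRE and $\varphi=F$.

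Given first-action distributions $p=(p_\alpha)$, define the successor weight $w^m=(c^m,\rho^m)$ by

$$c^m_{z'}=\sum_{z,\boldsymbol a}c_zP(m,z'\mid z,\boldsymbol a),\qquad\rho^m_{\alpha'}=\rho_\alpha\,p_\alpha(a)\quad\text{for }(m,\alpha')\in\mathrm{ch}(\alpha,a).\tag{4}$$

An edge and a pair of successor private states determine the previous pair and the joint action. Hence $w^m\in W(s_m)$.

The profile *assembled* from $p$ and successor profiles $\boldsymbol\sigma^m$ is defined as follows. The distribution $\sigma_\alpha$ first draws $a\sim p_\alpha$. It then draws each $\pi^{m,\alpha'}$ independently, from $\sigma^m_{\alpha'}$ if $(m,\alpha')\in\mathrm{ch}(\alpha,a)$ and uniformly otherwise.

**Proposition 1** A profile is a QRE at $(s,w)$ if and only if it is assembled from some $p$ and QREs $\boldsymbol\sigma^m$ at $(s_m,w^m)$ whose values satisfy $p_\alpha=\mathrm{softmax}\,Q_\alpha$, where

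$$Q_\alpha(a)=\lambda\sum_{z\in\alpha}c_z\rho_{z_{-i}}R_i(z,a,p_{z_{-i}})+\sum_{(m,\alpha')\in\mathrm{ch}(\alpha,a)}v^m_{\alpha'}.\tag{5}$$

In that case, with $a$ uniform,

$$v_\alpha=\log\mathbb E_ae^{Q_\alpha(a)},\qquad\varphi=\sum_zc_z\rho_{z_1}\rho_{z_2}f(z,p_{z_1},p_{z_2})+\sum_m\varphi^m.\tag{6}$$

The proof is in Appendix A. At width one, the past enters (5) through just two numbers, the effective rationality levels $\lambda c\rho_2$ and $\lambda c\rho_1$.

### 4.2 FULL-SPACE GRADIENT COMPUTATION AND CONVERGENCE

**Assumption 1.** *For all $\theta\in\Theta$, $\ k\lambda\,\|R_{1,\theta}+R_{2,\theta}\|_\Sigma\le1$.*

Zero-sum games satisfy this assumption for every finite $\lambda$. The response map need not be a contraction.

**Theorem 1 (Full-Space Gradients):** Under Assumption 1, the full-space QRE $\boldsymbol\sigma^*(\theta)$ is unique. The objective $G(\theta)=F(\boldsymbol\sigma^*(\theta),\theta)$ is $L_{\rm up}$-smooth with $L_{\rm up}=\mathrm{poly}(N,\lambda)$. A deterministic algorithm computes $G(\theta)$, $\nabla G(\theta)$ and the equilibrium action probabilities at any given history, each within $\varepsilon$, in time

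$$\big(N\lambda\log(1/\varepsilon)\big)^{O(k)}.$$

The algorithm moves backward through the layers. It **(i)** solves (5) at interpolation nodes by a damped Newton method, and **(ii)** stores $v_\alpha$ and $\varphi$ as piecewise polynomials. It never enumerates policies or histories.

**Corollary 1 (Convergence without an Error Floor):** Under Assumption 1, projected gradient descent with these gradients finds, within $\lceil32L_{\rm up}/\varepsilon^2\rceil$ iterations, a point $\theta$ with

$$L_{\rm up}\left\|\theta-\mathrm{Proj}_\Theta\big(\theta-\nabla G(\theta)/L_{\rm up}\big)\right\|_2\le\varepsilon.$$

For fixed width, the total time is polynomial in the numbers of states, actions and parameters, and in $H$, $B$, $\lambda$ and $1/\varepsilon$. Appendix B proves both statements.

### 4.3 GLOBAL OPTIMIZATION IN GENERAL-SUM GAMES

Without Assumption 1, continuation equilibria need not be unique, and selecting one at each weight can leave (5) with no solution. We instead retain enough continuations to represent all of them.

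**Theorem 2 (Global Optimization):** For arbitrary rewards and any $\lambda\in[1,\infty]$, a deterministic algorithm finds $\hat\theta$ and $\hat{\boldsymbol\sigma}$ with

$$\mathrm{Gap}(\hat{\boldsymbol\sigma},\hat\theta)\le\varepsilon,\qquad F(\hat{\boldsymbol\sigma},\hat\theta)\le\varepsilon+\min\{F(\boldsymbol\sigma,\theta):\mathrm{Gap}(\boldsymbol\sigma,\theta)\le\varepsilon/2\}.$$

Its running time is $(N/\varepsilon)^{O(kA+d)}$ times a polynomial in the bit length of $\lambda$. The profile is represented by a deterministic automaton that reads the public observations and outputs an action distribution for each private state.

In particular, the cost is at most $\varepsilon$ above the optimum of (2). The players randomize independently, and the gap is measured against all history-dependent deviations. For $\lambda=\infty$ and $d=0$, this is a fully polynomial approximation scheme for the best approximate Nash equilibrium of a partially observable general-sum game with fixed $k$ and $A$. The proof is in Appendix C.

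## 5 LIMITS OF TRACTABILITY

**Theorem 3 (Hardness):** Consider zero-sum games in which player 2 never has a choice and player 1 has at most two actions at each private state. There is a constant $\varepsilon_0>0$ such that approximating either $G(\theta)$ or $\nabla G(\theta)$ within $\varepsilon_0$ is:

- **(a)** NP-hard if $\Pi_1$ is replaced by the set of deterministic Markov policies, even when $k=1$, $H=3$ and $\lambda=O(N)$;
- **(b)** #P-hard under Turing reductions if $\lambda$ is written in binary, even when $k=1$;
- **(c)** NP-hard if $k$ is unbounded, even when $\lambda=O(N)$.

The proof is in Appendix D. In part (a), best responses are trivial to compute, and Theorem 1 solves the same instances over the full policy space. The difficulty comes from the restriction itself. A Markov policy ties together histories that meet in one state, and entropy then couples the earlier decisions that lead there.

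Part (b) explains why there are two algorithms. Unless $\mathrm P=\mathrm P^{\#\mathrm P}$, Theorem 1 cannot be polynomial in $\log\lambda$, and Theorem 2 cannot keep the equilibrium constraint exact. Theorem 2 also cannot be fully polynomial in $A$ unless $\mathrm{PPAD}\subseteq\mathrm P$, since it includes approximate Nash equilibria of bimatrix games (Chen et al., 2009).

## 6 CONCLUSION

For games of bounded width, mechanism parameters can be optimized against the QRE of the entire policy space in polynomial time. Restricting the policy space can turn this tractable problem into an NP-hard one. The main limitations are that the model must be given explicitly and that the polynomials have large degree, so the algorithms do not directly apply to large simulators. Whether the values in Proposition 1 can be learned efficiently with function approximation remains open.

## A PROOF OF PROPOSITION 1 (THE RECURSION)

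*Proof.* Take any profile $\boldsymbol\sigma$, and let $p_\alpha$ be the law of the first action under $\sigma_\alpha$. For $(m,\alpha')\in\mathrm{ch}(\alpha,a)$, let $\sigma^m_{\alpha'}$ be the law of $\pi^{m,\alpha'}$ given $a(\pi)=a$. If that event is null, take the uniform law.

Write $a=a(\pi)$ and $\beta=z_{-i}$. Conditioning on the first transition gives

$$U_i^z(\pi,\sigma_\beta)=R_i(z,a,p_\beta)+\sum_{b,m,z'}p_\beta(b)\,P(m,z'\mid z,a,b)\,U_i^{z'}\big(\pi^{m,z_i'},\sigma^m_{z'_{-i}}\big).$$

Multiply by $\lambda c_z\rho_\beta$ and sum over $z\in\alpha$. By perfect recall, $\rho_\beta p_\beta(b)=\rho^m_{z'_{-i}}$ in every nonzero term, and the factors $c_zP$ sum to $c^m_{z'}$. Therefore

$$T_\alpha(\boldsymbol\sigma,w)(\pi)=\lambda\sum_{z\in\alpha}c_z\rho_{z_{-i}}R_i(z,a,p_{z_{-i}})+\sum_{(m,\alpha')\in\mathrm{ch}(\alpha,a)}T_{\alpha'}(\boldsymbol\sigma^m,w^m)(\pi^{m,\alpha'}).\tag{7}$$

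Given $a$, the right side is a sum of functions of distinct components of $\pi$. Hence $\mathrm{softmax}\,T(\boldsymbol\sigma,w)$ is assembled from the first-action laws $\mathrm{softmax}\,Q_\alpha$ and the successor profiles $\mathrm{softmax}\,T(\boldsymbol\sigma^m,w^m)$. Here

$$Q_\alpha(a)=\log\mathbb E_\pi\big[e^{T_\alpha(\boldsymbol\sigma,w)(\pi)}\mid a(\pi)=a\big]\tag{8}$$

is given by (5) with $v^m_{\alpha'}=\log\mathbb E\,e^{T_{\alpha'}(\boldsymbol\sigma^m,w^m)}$.

If $\boldsymbol\sigma$ is a QRE, it has full support. Comparing first-action laws and conditional laws then gives the stated conditions. Conversely, those conditions say that $\boldsymbol\sigma$ and its response are assembled from the same data, so the two are equal.

Averaging $e^{Q_\alpha(a)}$ over $a$ gives the formula for $v_\alpha$. Conditioning $C^z$ on the first transition gives the formula for $\varphi$. □

## B PROOF OF THEOREM 1 (FULL-SPACE GRADIENTS)

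### B.1 PRELIMINARY LEMMAS

Assumption 1 holds throughout this appendix. The symbol $\|\cdot\|$ denotes the supremum norm and the operator norms it induces. Let $L=1+4k\lambda$. For logits $\ell=(\ell_\alpha)$ with $\ell_\alpha\in\mathbb R^{\Pi_\alpha}$, define the residual

$$\mathcal E(\ell,w)=\ell-T(\mathrm{softmax}\,\ell,w).$$

**Lemma 1** For all $\ell,\ell'$ and $w\in W(s)$, we have $\|\ell-\ell'\|\le L\,\|\mathcal E(\ell,w)-\mathcal E(\ell',w)\|$.

*Proof.* Let $e=\|\mathcal E(\ell,w)-\mathcal E(\ell',w)\|$. Put $\delta_\alpha=\mathrm{softmax}\,\ell_\alpha-\mathrm{softmax}\,\ell'_\alpha$ and $x_\alpha=\|\delta_\alpha\|_1$. The inner product $\langle\delta_\alpha,\ell_\alpha-\ell_\alpha'\rangle$ is a symmetrized relative entropy, so Pinsker's inequality bounds it below by $x_\alpha^2$. Multiplying by $\rho_\alpha$ and summing yields

$$\sum_\alpha\rho_\alpha x_\alpha^2\le e\sum_\alpha\rho_\alpha x_\alpha+\lambda\sum_zc_z\rho_{z_1}\rho_{z_2}\big[U_1^z(\delta_{z_1},\delta_{z_2})+U_2^z(\delta_{z_2},\delta_{z_1})\big].$$

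By Assumption 1, the last term is at most

$$\frac1k\sum_z\rho_{z_1}\rho_{z_2}x_{z_1}x_{z_2}\le\frac1{2k}\sum_z\big(\rho_{z_1}x_{z_1}^2+\rho_{z_2}x_{z_2}^2\big)\le\frac12\sum_\alpha\rho_\alpha x_\alpha^2.$$

Thus $\sum\rho_\alpha x_\alpha^2\le2e\sum\rho_\alpha x_\alpha$. Since $\sum\rho_\alpha\le2k$, the Cauchy–Schwarz inequality gives $\sum\rho_\alpha x_\alpha\le4ke$. Finally, (3) and the constraint on $c$ give

$$\|\ell_\alpha-\ell_\alpha'\|\le e+\lambda\sum_\beta\rho_\beta x_\beta\le Le.\qquad\square$$

A QRE exists at each $(s,w)$ by Brouwer's theorem, and Lemma 1 makes it unique. The lemma also gives $\|(D_\ell\mathcal E)^{-1}\|\le L$. We may now regard $v_\alpha$, $\varphi$ and $p_\alpha$ as functions of $w$.

**Lemma 2** There is a radius $r=\Omega(L^{-4})$ such that, for every $w^0\in W(s)$, the functions $v_\alpha,\varphi,p_\alpha$ extend holomorphically to the complex polydisc $\|w-w^0\|<r$ and are $O(L)$ there. The implied constants are absolute.

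*Proof.* Let $\mathcal E(\ell^0,w^0)=0$ and $\boldsymbol\sigma^0=\mathrm{softmax}\,\ell^0$. For complex $u$ with $\|u\|\le1/2$,

$$\mathrm{Re}\,\mathbb E_{\sigma^0_\alpha}e^{u_\alpha}\ge e^{-1/2}\cos(1/2)>1/2.$$

So $\mathrm{softmax}(\ell_\alpha^0+u_\alpha)$ is holomorphic and has $1$-norm at most $4$. Within distance $1/2$ of $(\ell^0,w^0)$, the map $(\ell,w)\mapsto T(\mathrm{softmax}\,\ell,w)$ is therefore holomorphic and bounded by $16k\lambda$. Cauchy's estimates along complex lines bound its first two derivatives by $O(L)$ within distance $1/4$, whatever the dimension.

Let $\mathbb J=D_\ell\mathcal E(\ell^0,w^0)$, and consider the map $\ell\mapsto\ell-\mathbb J^{-1}\mathcal E(\ell,w)$. Within distance $r_1\le1/4$ of $(\ell^0,w^0)$, its Lipschitz constant is $O(L^2r_1)$. It moves $\ell^0$ by $O(L^2\|w-w^0\|)$.

Choose $r_1=\kappa L^{-2}$ and $r=\kappa^2L^{-4}$ for a small absolute constant $\kappa$. For $\|w-w^0\|<r$, the map is a $1/2$-contraction of the ball of radius $r_1$ around $\ell^0$ into itself. Its iterates from $\ell^0$ converge uniformly, so the fixed point $\ell(w)$ is holomorphic. For $w\in W(s)$ the fixed point is real, so it gives the QRE.

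The bounds on $\varphi$ and $p_\alpha$ follow from the bound on the softmax. For $v_\alpha$, use $|v_\alpha(w^0)|\le k\lambda$ and

$$v_\alpha(w)=v_\alpha(w^0)+\log\mathbb E_{\sigma_\alpha^0}e^{\ell_\alpha(w)-\ell^0_\alpha}.\qquad\square$$

Next fix $(s,w)$. For first-action logits $y=(y_\alpha)$, a vector of dimension at most $2kA$, put $p_\alpha=\mathrm{softmax}\,y_\alpha$. Define $\Psi(y)=y-Q$, where $Q$ is given by (5) with the values at $(s_m,w^m)$. By Proposition 1, a zero of $\Psi$ exists and gives the equilibrium first-action laws. This small system inherits the conditioning of the full game.

**Lemma 3** For all $y,y'$, we have $\|y-y'\|\le L\|\Psi(y)-\Psi(y')\|$. Moreover, $\|\Psi(0)\|$, $\|D\Psi\|$ and $\|D^2\Psi\|$ are at most $\mathrm{poly}(N,\lambda)$.

*Proof.* Assemble $\boldsymbol\sigma$ from $p$ and the QREs at $(s_m,w^m)$. Set

$$\ell_\alpha(\pi)=T_\alpha(\boldsymbol\sigma,w)(\pi)+\Psi_\alpha(y)(a(\pi)).$$

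By (7), $\mathrm{softmax}\,\ell$ is assembled from the same successor QREs and from the laws $\mathrm{softmax}(Q_\alpha+\Psi_\alpha)=p_\alpha$. Thus $\mathrm{softmax}\,\ell=\boldsymbol\sigma$, and

$$\mathcal E_\alpha(\ell,w)(\pi)=\Psi_\alpha(y)(a(\pi)).$$

By (8), $y_\alpha(a)=\log\mathbb E_\pi[e^{\ell_\alpha(\pi)}\mid a(\pi)=a]$, which is $1$-Lipschitz in $\ell$. Construct $\ell'$ from $y'$ in the same way. Lemma 1 then gives

$$\|y-y'\|\le\|\ell-\ell'\|\le L\|\Psi(y)-\Psi(y')\|.$$

The remaining bounds follow from (4), (5), Lemma 2 and Cauchy's estimates. □

**Lemma 4** Let $M\ge2$ bound the dimension of $y$, the constant $L$ and the three norms in Lemma 3. Suppose we can evaluate an approximation $\tilde\Psi$ of $\Psi$ with error at most $\delta\le(8M^3)^{-2}$. Then $\mathrm{poly}(M,\log(1/\delta))$ evaluations and bit operations locate the zero of $\Psi$ within $10M\delta$.

*Proof.* Forward differences with step $(8M^3)^{-1}$ give a matrix $\mathbb D$ with $\|\mathbb D-D\Psi(y)\|\le1/(4M)$. Since $\|D\Psi(y)^{-1}\|\le M$, we have

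$$\|\mathbb D^{-1}\|\le4M/3,\qquad\|\mathbb I-D\Psi(y)\mathbb D^{-1}\|\le1/3.$$

Start at $y=0$ and stop when $\|\tilde\Psi(y)\|\le9\delta$. Otherwise, set $y^+=y-\eta\,\mathbb D^{-1}\tilde\Psi(y)$ with $\eta=1/(9M^4)$.

Let $g=\|\Psi(y)\|$. Before stopping, $g>8\delta$, and inductively $g\le M$. Taylor's theorem gives

$$\|\Psi(y^+)\|\le(1-\eta)g+\eta\delta+\tfrac\eta3(g+\delta)+\tfrac98M^3\eta^2g^2\le\left(1-\tfrac{3\eta}8\right)g.$$

Rounding $y^+$ to accuracy $\eta\delta/M$ still leaves a factor $1-\eta/4$. The procedure therefore stops after $O(M^4\log(M/\delta))$ steps, with $g\le10\delta$. Lemma 3 converts this into the stated distance. □

### B.2 PROOF OF THEOREM 1

*Proof.* **Step 1: Tables.** The set $W(s)$ is a product of intervals and simplices, of total dimension $D\le3k$. Parameterize each simplex by $c_j=t_j\prod_{l<j}(1-t_l)$. This defines a polynomial surjection $\chi:[0,1]^D\to W(s)$. A preimage is given by $t_j=c_j/(1-\sum_{l<j}c_l)$, with $0/0=0$.

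The map $\chi$ is $3k$-Lipschitz within complex distance $1/k$ of the cube. By Lemma 2, $v_\alpha\circ\chi$ and $\varphi\circ\chi$ are holomorphic and $O(L)$ on the polydisc of radius $r'=r/(3k)$ around each point of the cube.

Divide the cube into $(kL)^{O(k)}$ subcubes of side at most $r'$. On each subcube, the Taylor polynomial of total degree $n$ at the center has error $O(L2^{-n})$.

Our table stores, for each subcube, the tensor interpolant at $n+1$ Chebyshev points per coordinate. The univariate interpolation operator has norm at most $1+\frac2\pi\log(n+1)\le n+1$ (Trefethen, 2013), and the tensor operator reproduces the Taylor polynomial. If the nodal values have error $e$, the table thus has uniform error

$$(n+1)^{3k}\big(e+O(L2^{-n})\big).$$

**Step 2: Backward induction.** Terminal values are zero. Suppose the tables for layer $t+1$ have error $\delta_{t+1}$. We work with polynomially many bits and round weights downward, so that they stay in $W$ and rounding contributes at most $2^{-n}$.

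At any weight in layer $t$, the tables evaluate $\Psi$ within $\mathrm{poly}(N,\lambda)(\delta_{t+1}+2^{-n})$. Lemma 4 then gives $y$ and $p$, and (6) gives $v_\alpha$ and $\varphi$. By the Lipschitz bounds from Lemma 2, all these have error at most $M_1(\delta_{t+1}+2^{-n})$, where $M_1=\mathrm{poly}(N,\lambda)$. Doing this at every interpolation node, and enlarging $M_1$, yields

$$\delta_t\le M_1(n+1)^{3k}(\delta_{t+1}+2^{-n}),\qquad\text{hence}\qquad\max_t\delta_t\le\big(2M_1(n+1)^{3k}\big)^H2^{-n}.$$

Some $n=\mathrm{poly}(N,\log\lambda,\log(1/\varepsilon))$ makes this at most $\varepsilon$ and also meets the accuracy requirement of Lemma 4. There are $S(kLn)^{O(k)}$ nodes, which gives the stated running time. The value $\varphi$ at the root, with all weights equal to one, is $G(\theta)$.

To obtain the action probabilities at a history, alternate Lemma 4 and (4) along that history. By Lemma 2, each step multiplies the error by at most $\mathrm{poly}(N,\lambda)$. An additional $O(H\log(N\lambda))$ bits of accuracy absorb this.

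**Step 3: The gradient.** For a pure policy profile, a trajectory's probability is a product of $H$ transition kernels. Differentiating at most twice replaces at most two of them by signed kernels of total mass at most $kSB$. The expected returns and cost therefore have first and second $\theta$-derivatives bounded by $\mathrm{poly}(N)$, uniformly over policies.

The softmax has bounded first and second derivatives as a map from the supremum norm to the $1$-norm. Hence the first two derivatives of the root residual $\mathcal E$ and of $F(\mathrm{softmax}\,\ell,\theta)$, taken in $(\ell,\theta)$, are at most $\mathrm{poly}(N,\lambda)$.

Apply the implicit function theorem to $\mathcal E=0$ and differentiate twice, using $\|(D_\ell\mathcal E)^{-1}\|\le L$. This shows that $G$ is twice continuously differentiable, with Hessian norm at most some $L_{\rm up}=\mathrm{poly}(N,\lambda)$. We take $L_{\rm up}\ge1$.

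Use one-sided differences inside $\Theta$ with step $h=\varepsilon/(dL_{\rm up})$, evaluating $G$ within $\varepsilon h/(4d)$. Each partial derivative then has error at most $\varepsilon/d$. □

### B.3 PROOF OF COROLLARY 1

*Proof.* Use step size $1/L_{\rm up}$ and gradients with Euclidean error at most $\varepsilon/4$. Put $x_t=L_{\rm up}\|\theta_{t+1}-\theta_t\|_2$. Smoothness and the optimality condition for the projection give

$$L_{\rm up}\big(G(\theta_{t+1})-G(\theta_t)\big)\le-\tfrac12x_t^2+\tfrac\varepsilon4x_t\le-\tfrac14x_t^2+\tfrac{\varepsilon^2}{16}.$$

Since $|G|\le1$, summing over $\lceil32L_{\rm up}/\varepsilon^2\rceil$ iterations yields $\min_tx_t^2\le\varepsilon^2/2$. Projection is nonexpansive. At the minimizing iterate, the quantity in the corollary is therefore at most $\varepsilon/\sqrt2+\varepsilon/4<\varepsilon$. □

## C PROOF OF THEOREM 2 (GLOBAL OPTIMIZATION)

### C.1 PRELIMINARY LEMMAS

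Fix a game with rational data. Let $\delta=1/\lceil C_0H/\varepsilon\rceil$ for a large absolute constant $C_0$. When $\lambda=\infty$, terms divided by $\lambda$ vanish and $\lambda^{-1}\log\mathbb E\,e^{\lambda(\cdot)}$ is read as a maximum.

A *public history* $h$ is a path from the root. Together with a private state $\alpha$ at its endpoint, it determines the owner's observations and actions. A *behavior* specifies an action distribution $p_\alpha(h)$ for each nonterminal pair $(h,\alpha)$. Every mixed profile induces a behavior by repeating the conditioning in Appendix A. The behavior determines the weights $w(h)$ through (4), and it determines $F$, $J=J_1+J_2$ and $u_1,u_2$. Define

$$K=\sum_{h,\alpha}\rho_\alpha(h)\,\mathrm{KL}(p_\alpha(h)).$$

**Lemma 5** Every profile satisfies $\mathrm{Gap}\ge u_1+u_2-J+K/\lambda$. Equality holds if the profile is assembled recursively from its behavior.

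*Proof.* Relative entropy with respect to a product measure is superadditive. Together with the chain rule, this gives

$$\mathrm{KL}(\sigma_\alpha)\ge\mathrm{KL}(p_\alpha)+\sum_ap_\alpha(a)\sum_{(m,\alpha')\in\mathrm{ch}(\alpha,a)}\mathrm{KL}(\sigma^m_{\alpha'}),$$

with equality for assembled profiles. Iterating gives $\mathrm{KL}(\sigma_1)+\mathrm{KL}(\sigma_2)\ge K$, with the stated case of equality. □

Let $\mathcal G=\{0\}\cup\{(1+\delta)^{-j}:0\le j\le n\}$ and $\eta=(1+\delta)^{-n}$. Choose $n=\mathrm{poly}(N/\delta)$ so that $\eta\le\delta N^{-C_0H}$.

A *label* is a vector $\hat p$, indexed by actions and with entries in $\mathcal G$, such that some distribution $p$ satisfies

$$\hat p\le p\le(1+\delta)\hat p+\eta.$$

Such a $p$ is *compatible* with $\hat p$. Every distribution is compatible with some label. The *representative* $p^\circ$ of a label is the compatible distribution of least relative entropy. It is rational, and is found by clipping a common level to the allowed intervals.

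A *labeling* assigns a label to each $(h,\alpha)$. Its weights $\hat w=(\hat c,\hat\rho)$ are obtained by applying (4) to the labels and rounding down to $\mathcal G$ after every step. Its *record* $(\hat F,\hat J,\hat K,\hat u)$ is zero at terminal histories and otherwise satisfies

$$\begin{aligned}
\hat F&=\sum_z\hat c_z\hat\rho_{z_1}\hat\rho_{z_2}f(z,\hat p_{z_1},\hat p_{z_2})+\sum_m\hat F^m,\\
\hat K&=\sum_\alpha\hat\rho_\alpha\mathrm{KL}(p_\alpha^\circ)+\sum_m\hat K^m,\\
q_\alpha(a)&=\sum_{z\in\alpha}\hat c_z\hat\rho_{z_{-i}}R_i(z,a,\hat p_{z_{-i}})+\sum_{(m,\alpha')\in\mathrm{ch}(\alpha,a)}\hat u^m_{\alpha'},\\
\hat u_\alpha&=\lambda^{-1}\log\mathbb E_ae^{\lambda q_\alpha(a)}.
\end{aligned}\tag{9}$$

The quantity $\hat J$ is defined like $\hat F$, with $R_1+R_2$ in place of $f$. The same definitions apply to the subtree below any $s$, started from any $\hat w\in W(s)$ with entries in $\mathcal G$.

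**Lemma 6** Suppose a behavior is compatible with a labeling. At the root, $|F-\hat F|$, $|J-\hat J|$ and $|u_i-\hat u_i|$ are $O(H\delta)$, and $K\ge\hat K$. If the behavior consists of the representatives, then also $K\le(1+O(H\delta))\hat K+\delta$.

*Proof.* Rounding $x\in[0,1]$ down to $\hat x\in\mathcal G$ gives $\hat x\le x\le(1+\delta)\hat x+\eta$. Induction in (4) shows that, at depth $t$,

$$\hat w\le w\le(1+\delta)^{2t}\hat w+(7k)^t\eta.$$

Indeed, $(1+\delta)^{2H}\le2$, and the additive error obeys $e_{t+1}\le ke_t+6\eta$.

Each of $F$, $J$ and $J_i(\pi,\sigma_{-i})$, for pure $\pi$, is a sum of probabilities times payoffs over $N^{O(H)}$ triples $(h,z,\boldsymbol a)$. Each nonzero probability $x$ is a product of at most five entries of $w(h)$ and $p(h)$. Replacing those entries by rounded weights and labels gives a number $\hat x$ with

$$0\le x-\hat x\le O(H\delta)\,x+N^{O(H)}\eta.$$

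The probabilities in each layer sum to one. Each of the three quantities therefore changes by $O(H\delta)$.

Unrolling (9) as in (7) shows that $\hat u_i=\lambda^{-1}\log\mathbb E_\pi e^{\lambda\hat J_i(\pi)}$, where $\hat J_i(\pi)$ is the rounded version of $J_i(\pi,\sigma_{-i})$. This expression is $1$-Lipschitz in the supremum norm, which gives the bound for $u_i$.

The claims about $K$ follow from the bounds on $\rho$ and from $\mathrm{KL}(p^\circ)\le\mathrm{KL}(p)\le\log A$. □

For a grid weight $\hat w$ at $s$, define

$$\mu=\sum_z\hat c_z\hat\rho_{z_1}\hat\rho_{z_2},\qquad\mu_\alpha=\sum_{z\in\alpha}\hat c_z\hat\rho_{z_{-i}}.$$

**Lemma 7** In time $(N/\delta)^{O(kA)}$, times a polynomial in the bit length of $\lambda$, we can compute a list of labelings for every $(s,\hat w)$ with the following property. If $t$ steps remain, every labeling at $(s,\hat w)$ is matched by a listed one such that:

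- $\hat F$ and $\hat J$ differ by at most $t\delta\mu$;
- each $\hat u_\alpha$ differs by at most $t\delta\mu_\alpha$;
- the listed $\hat K$ is no larger.

*Proof.* Labels have total mass at most one, and weights are rounded down. Hence (4) gives

$$\sum_m\mu^m\le\mu,\qquad\sum_{(m,\alpha')\in\mathrm{ch}(\alpha,a)}\mu^m_{\alpha'}\le\mu_\alpha.\tag{10}$$

By induction and the payoff normalization, all partial sums in (9) lie in $[-2\mu,2\mu]$ for $\hat F$ and $\hat J$. For $q_\alpha(a)$, they lie in $[-\mu_\alpha,\mu_\alpha]$.

Work backward through the layers. At $(s,\hat w)$, enumerate the at most $(n+2)^{2kA}$ choices of current labels. Each choice fixes the successor weights. For each choice, process the outgoing edges one at a time:

1. Extend every retained partial solution by every entry of that successor's list, updating the sums in (9).
2. Group the results into boxes of side $\delta\mu/S$ in $\hat F$ and $\hat J$, and of side $\delta\mu_\alpha/S$ in each $q_\alpha(a)$. A coordinate whose scale is zero vanishes identically and is ignored.
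3. In each box, retain one solution of least $\hat K$.

At most $(N/\delta)^{O(kA)}$ solutions survive each round, regardless of the sizes of the successor lists. The list at $(s,\hat w)$ is the union of the final survivors over all choices of labels. An entry is stored as its current labels and one pointer per edge. There are at most $S(n+2)^{3k}$ lists, which gives the running time.

Now take any labeling. Keep its current labels, and replace each continuation by its match from the induction hypothesis. By (10), this changes $\hat F$ and $\hat J$ by at most $(t-1)\delta\mu$. It changes $q_\alpha(a)$ by at most $(t-1)\delta\mu_\alpha$. The at most $S$ rounds of trimming add $\delta\mu$ and $\delta\mu_\alpha$, respectively. No replacement increases $\hat K$, and $\hat u_\alpha$ is $1$-Lipschitz in $q_\alpha$. □

Every nonzero scale $\mu$ or $\mu_\alpha$ is at least $\eta^3$, and there are $N^{O(H)}$ histories. Evaluating records with polynomially many bits therefore preserves the list sizes, and preserves the conclusions at the root up to an additive $\delta$.

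### C.2 PROOF OF THEOREM 2

*Proof.* As shown in Step 3 of Appendix B.2, the returns and cost of every pure profile are $\mathrm{poly}(N)$-Lipschitz in $\theta$. That bound does not use Assumption 1. Choose a grid of $(N/\delta)^{O(d)}$ parameters, and round the data at each to rationals, preserving the normalizations and the parent structure. We can do this so that every $\theta$ has a grid game whose returns and cost are within $\delta$ for all pure profiles. Passing between the two games changes $F$ and $\mathrm{Gap}$ by $O(\delta)$.

Apply Lemma 7 to each grid game. Among all root entries that satisfy

$$\hat u_1+\hat u_2-\hat J+\hat K/\lambda\le3\varepsilon/4,\tag{11}$$

choose one of least $\hat F$. Output its parameter and the profile assembled from its representatives. The list entries and their pointers form the required automaton.

Let $(\boldsymbol\sigma,\theta)$ have gap at most $\varepsilon/2$. Such a pair exists because equilibria exist. Label its behavior compatibly in the corresponding grid game. At the root, $\mu=\mu_\alpha=1$. By Lemmas 5, 6 and 7, some root entry has $\hat F\le F(\boldsymbol\sigma,\theta)+O(H\delta)$ and makes the left side of (11) at most $\varepsilon/2+O(H\delta)$. For large $C_0$, this entry is eligible. By Lemma 6, the output therefore costs at most $F(\boldsymbol\sigma,\theta)+\varepsilon$.

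Finally, $|\hat u_i|\le1$ and $|\hat J|\le2$, so (11) implies $\hat K/\lambda\le5$. Lemma 6 and the equality case of Lemma 5 then bound the gap of the output by $3\varepsilon/4+O(H\delta)\le\varepsilon$. □

## D PROOF OF THEOREM 3 (HARDNESS)

In each construction $d=1$, the game does not depend on $\theta$, and $f_\theta=\theta f$. Thus $G(1)$ and $G'(1)$ both equal the expected total of $f$ at the QRE. The QRE gives policy $\pi$ probability proportional to $e^{\lambda J_1(\pi)}$.

We use a standard consequence of the Gibbs variational principle. If $x\in\{0,1\}^n$ has probability proportional to $e^{\beta g(x)}$, then

$$\max g-n\log2/\beta\ \le\ \mathbb E\,g\ \le\ \max g.\tag{12}$$

### D.1 MARKOV POLICIES

*Proof of (a).* Take a graph with edge set $E$ and $n\le2|E|$ vertices. Orient its edges and make $M$ copies of each, for a constant $M$. The game has three steps.

1. Chance chooses a vertex $v$ with probability proportional to its degree.
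2. The player chooses a bit $x_v$, and chance chooses a uniform edge copy $e$ incident to $v$. The next state is $(e,x_v)$ if $v$ is the tail of $e$, and $(e,1-x_v)$ otherwise.
3. At that state $s$, the player chooses a reward $b_s\in\{-1,1\}$.

Let $f=R_1$ and $\lambda=2M|E|$. A Markov policy is a pair $(x,b)$. It satisfies $\lambda J_1=\sum_sn_s(x)b_s$, where $n_s(x)$ counts the vertex–edge incidences leading to $s$. The two states of an edge copy have counts $\{2,0\}$ if $x$ cuts the edge, and $\{1,1\}$ otherwise.

Let $g(x)$ be the fraction of edges cut. Summing over $b$ gives

$$\Pr(x)\propto\prod_s\cosh n_s(x)\propto\left(\frac{\cosh2}{\cosh^21}\right)^{M|E|g(x)}.$$

Given $x$, the mean of $b_s$ is $\tanh n_s(x)$. Hence

$$G(1)=\tanh1+(\tanh2-\tanh1)\,\mathbb E\,g.$$

By (12), $\mathbb E\,g$ is within $4/M$ of $\max g$. Approximating the maximum cut within any factor better than $16/17$ is NP-hard (Håstad, 2001), and $\max g\ge1/2$. Taking $M$ large and $\varepsilon_0$ small completes the reduction. □

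### D.2 RATIONALITY LEVELS IN BINARY

*Proof of (b).* We reduce from counting perfect matchings, which is #P-hard (Valiant, 1979). Assume the graph has no isolated vertices, and assign the first primes to its vertices. Let $b_e$ be the product of the two primes on edge $e$, and let $Y$ be the product of all the primes. Put $X=\prod_e(b_e+1)$, so that $X>Y$. An edge set $E'$ is a perfect matching exactly when $\prod_{e\in E'}b_e=Y$.

For rational $\zeta,\xi\in[-1,1]$ and a positive integer $j$, consider the following game. All moves are public, and no choices or payoffs follow a stop.

1. The player either stops, with reward $\zeta/3$ and designer cost $1$, or continues. All other costs are zero.
2. For each edge $e$, chance tosses a coin with heads probability $b_e/(b_e+1)$. The set of heads equals $E'$ with probability $t_{E'}=X^{-1}\prod_{e\in E'}b_e$.
3. The player either stops with reward $\xi/3$ or continues.
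4. Chance tosses $j$ fair coins, and the player then chooses a reward $\pm1/3$.

Coin outcomes are parallel edges of the public graph, so the game has size $O(|E|+j)$ and width one. Set $\lambda=3\cdot2^j$ and $\psi(t)=\log\cosh t$.

Apply Proposition 1. After an outcome of probability $t$ in stage 2, each of the $2^j$ final choices has value $\psi(t)$. The two logits in stage 3 are therefore $2^j\xi t$ and $2^j\psi(t)$. The value there is within $\log2$ of their maximum.

At the root, the logit for stopping is $2^j\zeta$. The logit for continuing is within $2^{|E|}$ of $2^jV(\xi)$, where

$$V(\xi)=\sum_{E'\subseteq E}\max\{\xi t_{E'},\ \psi(t_{E'})\}\in[0,1].$$

The quantity $G(1)$ is the probability of stopping at the root. Suppose we estimate it within $1/4$, and put $\tau=2^{-j}(2^{|E|}+\log3)$. An estimate of at least $1/2$ implies $V(\xi)\le\zeta+\tau$. A smaller estimate implies $V(\xi)\ge\zeta-\tau$. Bisection on $\zeta$ thus computes $V(\xi)$ to any polynomial number of bits, with $j$ polynomial.

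The function $V$ is piecewise linear and $1$-Lipschitz. The set $E'$ contributes a kink at $\psi(t_{E'})/t_{E'}$, where the slope increases by $t_{E'}$. On $(0,1]$,

$$\left(\frac{\psi(t)}t\right)'=\frac1{t^2}\int_0^tu\,\mathrm{sech}^2u\,du>\frac15.$$

Let $t_0=Y/X$, $\xi_0=\psi(t_0)/t_0$ and $h=1/(5X)$. Each $t_{E'}$ is a multiple of $1/X$, so every kink with $t_{E'}\ne t_0$ is more than $h$ away from $\xi_0$. Consequently,

$$V(\xi_0+h)-2V(\xi_0)+V(\xi_0-h)=h\,t_0\cdot\#\{\text{perfect matchings}\}.$$

Computing the three arguments and values to $O(\log X)$ bits recovers the count. □

### D.3 UNBOUNDED WIDTH

*Proof of (c).* We adapt the hidden-clause construction of Papadimitriou & Tsitsiklis (1987). Given a 3-CNF formula with $n$ variables, chance secretly draws a uniform clause. The player assigns the variables in order and observes only these actions. The hidden state records the clause and whether it has been satisfied. The final reward is one if it has and zero otherwise, and $f=R_1$.

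A uniform policy produces a uniform assignment $x$. Its return is the fraction $g(x)$ of satisfied clauses. The QRE therefore draws $x$ with probability proportional to $e^{\lambda g(x)}$. For $\lambda=20n$, (12) puts $G(1)$ within $0.035$ of $\max g$. Distinguishing $\max g=1$ from $\max g\le0.9$ is NP-hard (Håstad, 2001), so any $\varepsilon_0\le0.03$ suffices. □
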